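# Median Posterior Inference in Gaussian Process Regression Converges at the Single-Subset Rate for Typical Analytic Exposure-Response Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large health registries can reveal small effects of environmental mixtures, but they are too large for ordinary Gaussian process regression. Sonabend-W et al. (2024) split $n$ records into $K$ subsets, combine the subset posteriors by a geometric median, and recommend $K=n^{1/2}$. We ask for which individual exposure-response surfaces this keeps the accuracy of the full sample. With a squared exponential kernel and a learned bandwidth, we show that the error is $(K/n)^{1/2+o(1)}$, the error of a single subset, for typical analytic surfaces. These include linear surfaces, additive surfaces and surfaces with an inactive exposure, at all effect sizes outside a set of vanishing measure. The bound holds for every convex combination of the subset posteriors, even one chosen with knowledge of the truth. For a fixed inverse bandwidth $a$ we classify all surfaces $h_0$ in the Hilbert space of the kernel: $K=n^t$ splits keep the full-sample rate exactly when $t\le1/2$ and $\exp(a^2z\cdot z)h_0(z)$ is entire of order at most $2(1-t)$. A modified algorithm keeps this rate for every analytic surface if and only if $t\le 1/2$.

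## 1 Introduction

Pollutants occur together, and their joint effect on health is often small and nonlinear. Bayesian kernel machine regression (Bobb et al., 2015) describes this effect by a Gaussian process, at a cost that is cubic in the sample size. To reach registry scale, Sonabend-W et al. (2024) fit the model on $K$ random subsets and report the geometric median of the subset posteriors (Minsker et al., 2017). They state a near-parametric rate for infinitely smooth surfaces, which at a fixed confidence level covers bounded $K$. From simulations with $K=n^t$ they recommend $t=1/2$. This suggests a question about individual surfaces: for which true surfaces does the median of $n^t$ subset posteriors keep the rate $n^{-1/2}$?

There are good reasons to expect that every sufficiently smooth surface does. The median posterior has spread of about $(K/n)^{1/2}$, but the distance used by Sonabend-W et al. compares predictive densities, where the spread enters only through its square $K/n$. In regular parametric models the bias of a subset estimator is also of order $K/n$, which is why averaging tolerates $n^{1/2}$ splits (Zhang, Duchi and Wainwright, 2013). An analytic surface is nearly parametric, since it has only polylogarithmically many effective parameters.

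Existing lower bounds do not settle the question. Szabó and van Zanten (2019) and Hadji, Hesselink and Szabó (2022) construct particular signals of finite smoothness on which plain averaging fails. They also show that rescaling the prior or the likelihood succeeds when the smoothness is known. The saturation bound of Li, Zhang and Lin (2023) concerns every nonzero target, but it bounds the bias from below only by the ridge parameter. Here that is $K/n$, which is compatible with $t=1/2$. Learning the bandwidth adds a further difficulty. Its behavior has been studied in a sequence model (Hadji and Szabó, 2021), when the surface is itself drawn from the Gaussian process (Qaqish, Banerjee and Li, 2026), and through one-sided bounds for noiseless univariate data (Pramanick and Karvonen, 2026). We need two-sided control for a fixed multivariate surface observed with noise.

We show that the parametric analogy fails, and that it fails for typical surfaces. At $K=n^{1/2}$ the rate is $n^{-1/4}$ even when the truth is linear, and no reweighting of the subsets improves it. We then identify the narrow class of surfaces for which splitting is free at a fixed bandwidth, and give a modification under which $t=1/2$ is the exact threshold.

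## 2 Method

### 2.1 Regression Model

We observe $n$ independent copies of $(Y,Z)$, where
$$Y=h_0(Z)+e,\qquad e\sim\mathcal N(0,1).$$
The exposure vector $Z$ is independent of $e$. Its law $P$ has a density $p_Z$ on $\mathcal Z=[0,1]^q$ that is bounded away from zero and infinity. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. We study the nonparametric component of the model, so confounder effects and variance parameters are treated as known and there is no variable selection.

### 2.2 Prior Specification

Given an inverse bandwidth $a>0$, the prior for $h$ is the centered Gaussian process with covariance $G_a(z-z')$, where $G_a(z)=\exp(-a^2|z|^2)$. Its reproducing kernel Hilbert space on $\mathbb R^q$ is $\mathbb H_a$, with norm $\|\cdot\|_a$. We call the bandwidth *learned* when $a^q$ has a Gamma prior. This is the prior of van der Vaart and van Zanten (2009), which Sonabend-W et al. use in their theory.

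### 2.3 Subset Posteriors and Their Median

Fix $t\in(0,1)$. The sample is split at random into $K=\lceil m^{t/(1-t)}\rceil$ subsets of size $m$. Thus $n=Km$ and $K\asymp n^t$, and we let $m\to\infty$. Let $\Pi_k$ be the ordinary posterior given subset $k$. The sketch of Sonabend-W et al. multiplies the responses, the surface and the noise by the same factor $\sqrt K$, so it produces exactly these posteriors.

Let $p_h(y,z)=\phi\{y-h(z)\}p_Z(z)$, where $\phi$ is the standard normal density. The kernel that defines the median is the inner product of $p_h$ and $p_{h'}$ in $L^2(dy\,dz)$. Writing $\|\cdot\|_2$ for the norm of that space, the induced distance is
$$d(\Pi,\Pi')=\|p_\Pi-p_{\Pi'}\|_2,\qquad p_\Pi=\int p_h\,d\Pi(h).$$
It depends on a posterior only through its predictive density.

The median posterior $\bar\Pi$ minimizes $\sum_kd(\Pi,\Pi_k)$. Geometric medians in a Hilbert space lie in the convex hull of the data, so we may take $\bar\Pi$ to be a mixture
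$$\Pi_\pi=\sum_{k=1}^K\pi_k\Pi_k,\qquad \pi_k\ge0,\quad\sum_k\pi_k=1.$$
We denote the mean function of $\Pi_\pi$ by $h_\pi$.

## 3 Theoretical Results

We call a function *analytic* if it is real-analytic on a neighborhood of $\mathcal Z$. This includes the classes $\mathcal A^{\gamma,r}$ with $r\ge1$, which consist of functions whose Fourier transform is square integrable against $\exp(\gamma|\omega|^r)$.

We call an analytic function $f$ *structured* if $R(\partial)f=0$ on $\mathcal Z$ for some nonzero linear differential operator $R(\partial)$ with real constant coefficients. Polynomials, exponentials and sinusoids are structured. So is any analytic surface with an inactive exposure ($\partial_if=0$), or with two exposures that do not interact ($\partial_i\partial_jf=0$). The simulation surface of Sonabend-W et al. depends on two of four exposures, so its restriction to a cube is structured.

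We say that $\bar\Pi$ *attains exponent $s$* if $d(\bar\Pi,\delta_{h_0})=O_P(n^{-s+\epsilon})$ for every $\epsilon>0$. The full-sample benchmark is $1/2$ and the single-subset benchmark is $(1-t)/2$.

**Theorem 1.** *Let the bandwidth be learned. Let $f_0$ be any analytic function, let $f_1\not\equiv0$ be structured, and let*
$$h_0=\theta_0f_0+\theta_1f_1.$$
*Let $\Theta\subset\mathbb R^2$ be a compact set of values of $\theta=(\theta_0,\theta_1)$ for which $h_0$ is not constant. For every $\epsilon>0$ there are sets $E_m\subset\Theta$ of Lebesgue measure $O\{(\log m)^{-1/20}\}$ with the following property. With probability tending to one, uniformly in $\theta\in\Theta\setminus E_m$, all weight vectors $\pi$ simultaneously satisfy*
$$(K/n)^{1/2+\epsilon}\le d(\Pi_\pi,\delta_{h_0})\le(K/n)^{1/2-\epsilon},\tag{1}$$
*and the same bounds hold for $\|h_\pi-h_0\|$. The upper bounds hold for every $\theta\in\Theta$.*

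Taking $f_0=0$ covers every nonconstant structured surface at most effect sizes. Taking $f_1=1$ covers every nonconstant analytic shape, at most choices of its scale and baseline level.

Since $\sum_m|E_m|/(m\log m)<\infty$ while $\sum_m1/(m\log m)=\infty$, almost every $\theta$ lies outside $E_m$ for infinitely many $m$. Hence **for almost every $\theta\in\Theta$ the best exponent attained is exactly $(1-t)/2$.** The weights may depend on the data and on $h_0$, so the theorem also covers stacking and medians taken with other kernels. The bound for $h_\pi$ covers the means of averaged draws and of 2-Wasserstein barycenters in $L^2(P)$.

When the bandwidth is fixed, we can determine the exponent for each surface. Recall that an entire function $F$ has order at most $\varrho$ if $|F(z)|\le C_\eta\exp(|z|^{\varrho+\eta})$ on $\mathbb C^q$ for every $\eta>0$.

**Theorem 2.** *Fix $a>0$ and $h_0\in\mathbb H_a$. Let $\varrho\in[0,2]$ be the order of the entire function $F(z)=\exp(a^2\sum_iz_i^2)h_0(z)$. For $0<s\le1/2$, the median posterior attains exponent $s$ if and only if*
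$$s\le\frac{1-t}{\max(1,\varrho)}.$$

The choice $t=1/2$ is therefore free exactly when $F$ has order at most one. An example is a finite sum of Gaussian bumps whose width equals that of the kernel. Greater smoothness does not help. A nonzero $h_0\in\mathcal A^{\gamma,r}$ with $r>2$ has order below two. Since $\exp(a^2\sum_iz_i^2)$ is not a quotient of two entire functions of order below two, such a surface has $\varrho=2$ and gains no power of $n$ over one subset.

The usual remedy for bias is to undersmooth. The next result shows that shortening the bandwidth is not enough, and that it succeeds when combined with the likelihood power proposed by Minsker et al. (2017).

**Theorem 3.** *Set $a=\log n$.*

*(a) For every structured $h_0\not\equiv0$ and every $\epsilon>0$, the bounds (1) hold for all $\pi$ with probability tending to one.*

*(b) Suppose that each subset likelihood is raised to the power $K$. Then for every analytic $h_0$ and $0<s\le1/2$, the median posterior attains exponent $s$ if and only if $s\le1-t$.*

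The proofs are in the supplementary materials. The main step for Theorem 1 shows that mixtures of fits with nearly equal bandwidths cannot approximate a structured function polynomially better than $m^{-1/2}$. A better approximation would force the differential equation to hold approximately on all of $\mathbb R^q$, although every fit decays away from the data. A second step shows that the posterior bandwidths are nearly equal at most effect sizes.

## 4 Discussion

A near-parametric convergence rate does not bring a parametric bias with it. For typical analytic surfaces, squared exponential fits to $m$ observations share an error of size $m^{-1/2+o(1)}$ that no convex aggregation removes. The rule $K=n^{1/2}$ does become exact under Theorem 3(b). This amounts to using a short fixed bandwidth and keeping the $\sqrt K$ sketch without inflating the noise covariance. Beyond $t=1/2$, the variation between subset means makes the predictive density too wide.

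Our results have limitations. They concern powers of $n$, so they leave room for subpolynomial gains, which may matter at the sample sizes of published simulations. They assume exact subset posteriors, bounded exposures and known variance parameters, and they do not cover the spike-and-slab prior. We also do not know whether the exceptional sets in Theorem 1 can be removed.

## References

Berezin, F. A. (1972). Convex operator functions. *Mathematics of the USSR-Sbornik* 17.

Bobb, J. F., et al. (2015). Bayesian kernel machine regression for estimating the health effects of multi-pollutant mixtures. *Biostatistics* 16.

Griffiths, R. B. (1964). A proof that the free energy of a spin system is extensive. *Journal of Mathematical Physics* 5.

Hadji, A., Hesselink, T. and Szabó, B. (2022). Optimal recovery and uncertainty quantification for distributed Gaussian process regression. arXiv:2205.03150.

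Hadji, A. and Szabó, B. (2021). Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA Journal on Uncertainty Quantification* 9.

Hörmander, L. (1955). On the theory of general partial differential operators. *Acta Mathematica* 94.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.

Li, Y., Zhang, H. and Lin, Q. (2023). On the saturation effect of kernel ridge regression. *ICLR*; arXiv:2405.09362.

Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation* 32.

Minsker, S., Srivastava, S., Lin, L. and Dunson, D. B. (2017). Robust and scalable Bayes via a median of subset posterior measures. *Journal of Machine Learning Research* 18.

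Minsker, S. and Strawn, N. (2024). The geometric median and applications to robust mean estimation. *SIAM Journal on Mathematics of Data Science* 6.

Pramanick, S. and Karvonen, T. (2026). Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.

Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Rosay, J.-P. (1991). A very elementary proof of the Malgrange–Ehrenpreis theorem. *American Mathematical Monthly* 98.

Sonabend-W, A., Zhang, J., Castro, E., Schwartz, J., Coull, B. A. and Lu, J. (2024). Scalable Gaussian process regression via median posterior inference for estimating the health effects of an environmental mixture. arXiv:2411.10858.

Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* 52.

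Szabó, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. *Journal of Machine Learning Research* 20.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics* 37.

Varga, R. S. (1968). On an extension of a result of S. N. Bernstein. *Journal of Approximation Theory* 1.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research* 14.

---

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Notation and Basic Estimates

Put $L=\log m$, $B=q+3$ and $N=\lceil L^{2B+1}\rceil$. All statements are for large $m$. Constants $c,C>0$ do not depend on $m$, $a$ or $\theta\in\Theta$. We write $x\lesssim y$ for $x\le L^Cy$.

A quantity is *negligible* if it is smaller than every fixed power of $1/m$. An event is *overwhelming* if its complement has negligible probability. By a union bound, overwhelming events may be assumed to hold on all $K$ subsets at once. We write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the empirical inner product and norm on one subset, $\mathbf e$ for its noise vector, and $\|\cdot\|_\infty$ for the supremum on $\mathcal Z$.

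With $\tilde g(\omega)=\int g(z)\exp(-i\omega\cdot z)dz$, we have
$$\|g\|_a^2=(2\pi)^{-q}\int|\tilde g|^2/\tilde G_a,\qquad \tilde G_a(\omega)=(\sqrt\pi/a)^q\exp\{-|\omega|^2/(4a^2)\}.$$
By Cauchy–Schwarz, every $g\in\mathbb H_a$ is entire and satisfies
$$|g(z)|\le\|g\|_a\exp(2a^2|\operatorname{Im}z|^2).\tag{A.1}$$

Let $\mathcal P_N$ be the polynomials of degree at most $N$ in each variable. They satisfy the Nikolskii and Markov inequalities
$$\|p\|_\infty\le C(N+1)^q\|p\|,\qquad\|\partial_ip\|_\infty\le2N^2\|p\|_\infty.$$
Suppose that $a\le L^B$ and $\|g\|_a\le n^C$. By (A.1) and Cauchy's estimates, the Taylor polynomial of $g$ in $\mathcal P_N$ has negligible error on the polydisc $\{|z_i|\le2\}$, together with its derivatives up to any fixed order. Truncated Chebyshev series do the same on $\mathcal Z$ for a fixed analytic function.

Apply Hoeffding's inequality and Gaussian tail bounds to an $L^2(P)$-orthonormal basis of $\mathcal P_N$. This gives an overwhelming event $\Omega$ on which $|\mathbf e|^2\le2m$ and, for all $u,u'\in\mathcal P_N$,
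$$\|u\|_\infty\lesssim\|u\|,\quad|\langle u,u'\rangle_m-\langle u,u'\rangle|\lesssim m^{-1/2}\|u\|\|u'\|,\quad|\langle\mathbf e,u\rangle_m|\lesssim m^{-1/2}\|u\|.\tag{A.2}$$
By polynomial approximation, (A.2) extends to all functions $xh_0+g$ with $a\le L^B$ and $|x|+\|g\|_a\le n^C$. The extension adds negligible errors, which we omit.

For analytic $f$, fixed $\eta>0$ and $L^{1/2+\eta}\le a\le L^B$, there is $g\in\mathbb H_a$ with
$$\|f-g\|_\infty\le1/n,\qquad\|g\|_a^2\le C_\eta a^q.\tag{A.3}$$
Indeed, for any $r<1$, multiplication by a Gevrey cutoff gives an extension of $f$ with $|\tilde f(\omega)|\le C\exp(-|\omega|^r)$. Let $\tilde g$ be the restriction of $\tilde f$ to $|\omega|\le(2\log n)^{1/r}$. If $r$ is close enough to one, then $|\omega|^2/(4a^2)\le|\omega|^r$ on this ball, and (A.3) follows.

Define $\Lambda g=-\phi'\{y-h_0(z)\}g(z)p_Z(z)$, so that $\|\Lambda g\|_2\asymp\|g\|$. We have $\|\phi(\cdot-x)-\phi+x\phi'\|_{L^2(\mathbb R)}\le Cx^2$. Hence any law $\Pi$ with mean $h_\Pi$ satisfies
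$$\|p_\Pi-p_{h_0}-\Lambda(h_\Pi-h_0)\|_2\le C\sup_{z\in\mathcal Z}\int\{h(z)-h_0(z)\}^2d\Pi(h).\tag{A.4}$$

Let $M=m$ for ordinary posteriors, and $M=n$ when the likelihood is raised to the power $K$. Given $a$, a subset posterior is Gaussian. Its mean $\hat h_a$ minimizes $M\|Y-g\|_m^2+\|g\|_a^2$, and its variance is
$$v_a(z)=\sup_g\frac{g(z)^2}{M\|g\|_m^2+\|g\|_a^2}.$$
Let $\xi$ be the fit obtained when $Y$ is replaced by $\mathbf e$. Put
$$Q_M(a)=\min_g\{M\|h_0-g\|^2+\|g\|_a^2\},$$
and write the minimizer as $h_0+b$.

**Lemma 1.** *Suppose that $h_0$ is analytic, $a\le L^B$ and $Q_M(a)\lesssim1$. On $\Omega$ we have $\hat h_a=h_0+b+\xi+u$, where*
$$\|b\|_\infty\lesssim M^{-1/2},\quad\|\xi\|_\infty\lesssim m^{-1/2},\quad\|u\|_\infty+\|v_a\|_\infty\lesssim m^{-1},\quad\|\xi\|_a+\|\hat h_a\|_a\lesssim(M/m)^{1/2}.$$

*Proof.* The bounds on $b$ and $v_a$ follow from their definitions and (A.2). The normal equations give
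$$M\|\xi\|_m^2+\|\xi\|_a^2=M\langle\mathbf e,\xi\rangle_m,\qquad M\|u\|_m^2+\|u\|_a^2=M\{\langle b,u\rangle-\langle b,u\rangle_m\}.$$
Apply (A.2) to both identities, and use $\|h_0+b\|_a\lesssim1$. ∎

### A.2 A Limit on Approximation by Mixtures of Fits

Fix $A>0$, put $w=L^{-1/30}$, and let $a_0\in\mathcal I=[L^{-B},L^B]$. Define $\mathcal V(a_0)$ as the set of all probability mixtures of functions $G_a*\nu$, where $(1-w)a_0\le a\le a_0$ and $\nu$ is a signed measure on $\mathcal Z$ such that
$$|\nu|(\mathcal Z)\le m^2,\qquad\|G_a*\nu\|_a\le L^A,\qquad\Big|\int p\,d\nu\Big|\le L^Am^{1/2}\|p\|_\infty\quad(p\in\mathcal P_N).\tag{A.5}$$
This set is convex and symmetric.

When $M=m$, we have $\hat h_a=G_a*\nu$ with $\nu=\sum_i\{Y_i-\hat h_a(Z_i)\}\delta_{Z_i}$. Under the assumptions of Lemma 1, that lemma and (A.2) show that this measure satisfies (A.5) on $\Omega$, provided $A$ is large enough.

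The next lemma is a quantitative relative of the fact that $\mathbb H_a$ contains no nonzero polynomial (Steinwart, Hush and Scovel, 2006; Minh, 2010). Its proof uses an inequality of Hörmander (1955); see also Rosay (1991). If $\varphi$ is smooth and supported in a ball of radius $T\ge1$, then
$$\|\varphi\|_{L^2(\mathbb R^q)}\le C_RT^{\deg R}\|R(\partial)\varphi\|_{L^2(\mathbb R^q)}.\tag{A.6}$$

**Lemma 2.** *Let $f\not\equiv0$ be structured and let $\epsilon>0$. There is $\epsilon'>0$ such that, for all $a_0\in\mathcal I$, $g\in\mathcal V(a_0)$ and $x\in\mathbb R$,*
$$\|g-xf\|\le m^{-1/2-\epsilon}\quad\Longrightarrow\quad|x|\le m^{-\epsilon'}.$$

*Proof.* For $(1-w)a_0\le a\le a_0$,
$$\tilde G_a/\tilde G_{a_0}=(a_0/a)^q\exp(-\sigma_a^2|\omega|^2/2),\qquad\sigma_a^2=(a^{-2}-a_0^{-2})/2\le2w/a_0^2.\tag{A.7}$$
It follows that $\|g\|_{a_0}\lesssim1$, $|x|\lesssim1$ and $|\tilde g|\le2m^2\tilde G_{a_0}$.

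Let $R(\partial)f=0$ and put $u=R(-\partial)R(\partial)g$. For each component $(a,\nu)$ of the mixture $g$, define the entire function
$$\psi(y)=\int u(z+y)\,d\nu(z)=(2\pi)^{-q}\int|R(i\omega)|^2\,\tilde g(\omega)\overline{\tilde\nu(\omega)}\exp(i\omega\cdot y)\,d\omega.$$
We bound it at three radii,
$$r_1=N^{-2},\qquad r_2=w^{1/3}L^{1/2}/a_0,\qquad r_3=w^{1/4}L^{1/2}/a_0.$$

*Step 1: small translations.* Let $p_g,p_f\in\mathcal P_N$ be the approximants of $g$ and $f$ from Section A.1. Nikolskii's inequality gives $\|p_g-xp_f\|_\infty\lesssim m^{-1/2-\epsilon}$. Also, $R(-\partial)R(\partial)p_f$ is negligible on $\mathcal Z$. By Markov's inequality, $p=R(-\partial)R(\partial)p_g$ therefore satisfies $\|p\|_\infty\lesssim m^{-1/2-\epsilon}$.

For complex $|y|\le r_1$, Taylor's formula and Markov's inequality give $\|p(\cdot+y)\|_\infty\le C\|p\|_\infty$. The difference $u-p$ is negligible on the polydisc of radius two. Thus (A.5) yields
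$$|\psi(y)|\lesssim m^{-\epsilon}\qquad(|y|\le r_1).$$

*Step 2: large translations.* Let $|\operatorname{Im}y|\le r_3$. On $|\omega|>10a_0L^{1/2}$, the Fourier integrand is
$$\lesssim m^4(1+|\omega|)^C\exp\{-|\omega|^2/(8a_0^2)\},$$
so this region contributes at most one.

On the remaining ball we have $|R(i\omega)|\lesssim1$ and $|\exp(i\omega\cdot y)|\le m^{10w^{1/4}}$. By (A.7), we also have $\tilde G_{a_0}\le m^{100w}\tilde G_a$ there. Cauchy–Schwarz bounds the contribution of the ball by $m^{o(1)}\|g\|_{a_0}\|G_a*\nu\|_a$. Hence
$$|\psi(y)|\le m^{o(1)}\qquad(|\operatorname{Im}y|\le r_3).$$

*Step 3: interpolation.* We have $r_3/r_2=L^{1/360}$ and $r_3/r_1\le L^C$. The ratio $\log(r_3/r_2)/\log(r_3/r_1)$ is thus bounded below by a positive constant. Apply Hadamard's three-circle theorem to $\zeta\mapsto\psi(\zeta v)$ for each real unit vector $v$. This gives $|\psi(y)|\le m^{-c\epsilon}$ for real $|y|\le r_2$.

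Let $X\sim\mathcal N(0,\sigma_a^2I_q)$. The probability that $|X|>r_2$ is at most $C\exp(-cLw^{-1/3})$, which is negligible. Step 2 bounds $\psi$ on all of $\mathbb R^q$. By (A.7),
$$|\langle u,G_a*\nu\rangle_{a_0}|=(a_0/a)^q|E\psi(X)|\le Cm^{-c\epsilon}.$$
Averaging over the components of $g$ gives
$$\|R(\partial)g\|_{a_0}^2=\langle u,g\rangle_{a_0}\le Cm^{-c\epsilon}.$$
Since $\sup\tilde G_{a_0}\lesssim1$, it follows that $\|R(\partial)g\|^2_{L^2(\mathbb R^q)}\lesssim m^{-c\epsilon}$.

*Step 4: conclusion.* Put $T=L^{B+1}$. All the measures $\nu$ are supported on $\mathcal Z$, so $g$ and its derivatives of any fixed order are negligible on $T/2\le|z|\le T$. Multiply $g$ by a smooth cutoff that equals one on $|z|\le T/2$ and vanishes on $|z|\ge T$, and apply (A.6). We obtain $\|g\|^2\lesssim m^{-c\epsilon}$. The claim follows from $|x|\,\|f\|\le\|g\|+m^{-1/2}$. ∎

### A.3 The Posterior of the Bandwidth

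In this subsection $M=m$ and $Q=Q_m$. For a probability measure $\mu$ on $\mathcal Z$, let $1\ge\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of the form $g\mapsto\int g^2d\mu$ on $\mathbb H_a$. Then
$$\sum_{j>d_a}\lambda_j(\mu)\le m^{-2},\qquad d_a=\lceil C(L+aL^{1/2})^q\rceil.\tag{A.8}$$
To see this, divide $\mathcal Z$ into $\lceil aL^{-1/2}\rceil^q$ equal cubes, and replace $g$ on each by its Taylor polynomial of degree $\lceil C'L\rceil$. This linear map has rank at most $d_a$. By (A.1), its pointwise error is at most $m^{-1}\|g\|_a$ when $C'$ is large. The error operator into $L^2(\mu)$ therefore has Hilbert–Schmidt norm at most $m^{-1}$, which proves (A.8).

Let $k_x=G_1(\cdot-x)$ and define, on $\mathbb H_1$,
$$\mathcal T_a=\int_{[0,a]^q}k_x\otimes k_x\,dx,\qquad J(a)=\log\det(I+m\mathcal T_a)=\sum_j\log\{1+ma^q\lambda_j(dz)\}.$$

**Lemma 3.** *For $a\in\mathcal I$,*
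$$aJ'(a)\ge c(L/\log L)^{q+1},\qquad L^{1-o(1)}d_a\le J(a)\le CLd_a.$$

*Proof.* We prove the first bound for $L^{-B}/2\le a\le L^B$. Differentiating the determinant shows that $J'(a)$ is the integral, over the faces $\{x_i=a\}$ of $[0,a]^q$, of
$$\langle k_x,(m^{-1}+\mathcal T_a)^{-1}k_x\rangle_{\mathbb H_1}=\sup_g\frac{g(x)^2}{m^{-1}\|g\|_{\mathbb H_1}^2+\int_{[0,a]^q}g^2}.$$
Take $g=k_xp$ with $p\in\mathcal P_D$. The orthonormal basis of Steinwart, Hush and Scovel (2006) gives
$$\|g\|_{\mathbb H_1}^2=\sum_\alpha\frac{\{\partial^\alpha p(x)\}^2}{2^{|\alpha|}\alpha!}\le L^{CD}\int_{[0,a]^q}p^2\qquad(1\le D\le L),$$
where we used the Markov and Nikolskii inequalities on $[0,a]^q$.

Choose $D=\lfloor L/(C\log L)\rfloor$, so that $L^{CD}\le m$. The supremum is then at least $\frac12\sum_\alpha l_\alpha(x)^2$, where the $l_\alpha$ are the orthonormal Legendre products in $\mathcal P_D$ on $[0,a]^q$. The integral of this sum over one face is $(D+1)^{q+1}/a$. This proves the first bound. Integrating it over $[a/2,a]$ gives $J(a)\ge L^{q+1-o(1)}$.

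We also use a Jensen argument of Berezin (1972). Let $\varphi_j$ be an orthonormal eigenbasis for the kernel $G_1$ on $L^2([0,a]^q)$. Its $j$th eigenvalue is the mean of $\tilde G_1$ under the probability density $(2\pi)^{-q}|\tilde\varphi_j|^2$, and $\sum_j|\tilde\varphi_j|^2=a^q$. By concavity,
$$J(a)\ge(a/2\pi)^q\int\log(1+m\tilde G_1)\ge ca^qL^{1+q/2}.$$
Together the two lower bounds give $J(a)\ge L^{1-o(1)}d_a$. The upper bound follows from (A.8). ∎

Define
$$\Psi=\min_{a\in\mathcal I}\{J(a)+Q(a)\},\qquad\Delta=L^{q+3/4},\qquad\mathcal S=\{a\in\mathcal I:J(a)+Q(a)\le\Psi+\Delta\}.$$
Lemma 3 and (A.3), with $a=L^{1/2+\eta}$ and $\eta$ arbitrarily small, give
$$\Psi=L^{q+1+o(1)}\tag{A.9}$$
uniformly for bounded $\theta$. In particular, Lemma 1 applies throughout $\mathcal S$.

**Lemma 4.** *Uniformly in $\theta\in\Theta$, it is an overwhelming event that $\Pi_k(a\notin\mathcal S)\le\exp(-\Delta/3)$.*

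*Proof.* Let $V=I+\{G_a(Z_i-Z_j)\}_{i,j}$ and $\mathbf h=\{h_0(Z_i)\}_i$. The ratio of the marginal likelihood at $a$ to the true likelihood is $\exp\{-\ell(a)/2\}$, where
$$\ell(a)=\log\det V+\mathbf h^\top V^{-1}\mathbf h+2\mathbf e^\top V^{-1}\mathbf h-\mathbf e^\top(I-V^{-1})\mathbf e.$$

Let $a\le L^B$. The second term equals $\min_g\{m\|h_0-g\|_m^2+\|g\|_a^2\}$. By (A.2), it differs from $Q(a)$ by at most $m^{-1/3}Q(a)+1$. Given the exposures, the third term is centered Gaussian with variance at most $4\mathbf h^\top V^{-1}\mathbf h$. By (A.8), the matrix $I-V^{-1}$ has trace at most $d_a+1$, and its eigenvalues lie in $[0,1]$. Its quadratic form therefore exceeds $2(d_a+1)+3x$ with probability at most $\exp(-x)$ (Laurent and Massart, 2000).

On $\Omega$ all four terms are $m^C$-Lipschitz in $a$, because $\|V^{-1}\|_{\rm op}\le1$ and the entries of $dV/da$ are bounded. Take $x=L\log L$ and a union bound over a net of polynomial size. On an overwhelming event,
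$$|\ell(a)-\log\det V-Q(a)|\le m^{-1/3}Q(a)+C(\log L)\{\sqrt{LQ(a)}+d_a\}\qquad(0<a\le L^B).\tag{A.10}$$

By (A.2) and the min–max principle, the eigenvalues $\lambda_j$ for the empirical and Lebesgue measures agree up to constant factors and negligible errors. With (A.8), this gives $|\log\det V-J(a)|\le Cd_a\log L$ on $\mathcal I$. Since $J\ge L^{1-o(1)}d_a\ge L^{2-o(1)}$, we conclude that
$$|\ell-(J+Q)|\le L^{-1/3}(J+Q)\quad\text{on }\mathcal I.\tag{A.11}$$
Note that $L^{-1/3}\Psi=o(\Delta)$ by (A.9).

A minimizer $a_*$ of $J+Q$ satisfies $a_*^q=o(\Delta)$ by Lemma 3. Integrating over an adjacent interval of length $m^{-C}$ shows that the prior integral of $\exp(-\ell/2)$ is at least $\exp\{-\Psi/2-o(\Delta)\}$. We compare this with the integrals over three regions.

- On $\mathcal I\setminus\mathcal S$, (A.11) gives $\ell\ge\Psi+\{1-o(1)\}\Delta$.
- Let $a<L^{-B}$. Every $g\in\mathbb H_a$ oscillates by at most $\sqrt{2q}\,a\|g\|_a$ on $\mathcal Z$, while $h_0$ is bounded away from the constants, uniformly on $\Theta$. Hence $Q(a)\ge c\min(m,a^{-2})\ge cL^{2B}$, and (A.10) gives $\ell(a)\ge Q(a)/2\ge\Psi+\Delta$.
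- The region $a>L^B$ has prior mass at most $\exp(-cL^B)$, and $E\exp\{-\ell(a)/2\}=1$. On an overwhelming event its integral is therefore at most $\exp(-cL^B/2)\le\exp(-\Psi-\Delta)$.

Bayes' formula completes the proof. ∎

The set $\mathcal S$ might contain well-separated bandwidths. The next lemma shows that this happens for few effect sizes. It adapts the argument from statistical mechanics that convexity of the free energy makes phase coexistence exceptional (Griffiths, 1964).

**Lemma 5.** *Outside a subset of $\Theta$ of measure $O(L^{-1/20})$, we have $\log(\max\mathcal S/\min\mathcal S)\le L^{-1/20}$.*

*Proof.* Fix a ray in the $\theta$-plane and put $x=|\theta|^2$. On $\Theta$, $x$ lies in a fixed interval $[x_1,x_2]\subset(0,\infty)$. Along the ray $Q(a)=xQ^\circ(a)$, where $Q^\circ$ does not depend on $x$. Thus $\Psi(x)$ is positive, nondecreasing and concave. By (A.9), its slopes on compact subsets of $(0,\infty)$ are at most $L^{q+1+o(1)}$.

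Let $\eta=L^{-1/8}$. Every $a\in\mathcal S$ satisfies $\Psi(x\pm\eta)\le\Psi(x)+\Delta\pm\eta Q^\circ(a)$. The oscillation of $Q^\circ$ on $\mathcal S$ is therefore at most
$$W(x)=\{2\Psi(x)-\Psi(x+\eta)-\Psi(x-\eta)+2\Delta\}/\eta\ge0.$$
The integral of the second difference telescopes, so
$$\int_{x_1}^{x_2}W(x)\,dx\le\eta L^{q+1+o(1)}+C\Delta/\eta=L^{q+7/8+o(1)}.$$
Hence $W\le L^{q+15/16}$ outside a set of length $L^{-1/16+o(1)}$.

For such $x$, the oscillation of $J$ on $\mathcal S$ is at most $\Delta+xW\le CL^{q+15/16}$. The derivative bound of Lemma 3 then gives $\log(\max\mathcal S/\min\mathcal S)\le L^{-1/16+o(1)}$. Integrating over rays proves the lemma. ∎

### A.4 Completion of the Proof

*Proof of Theorem 1.* We may assume $\epsilon<1/2$. Replace each $\Pi_k$ by its conditional law given $a\in\mathcal S$. By Lemma 4, this changes predictive densities and means by negligible amounts, since $\|p_h\|_2$ is constant and $\|\hat h_a\|_\infty\le\|\hat h_a\|_a\le Cm^{1/2}$ for all $a$ on $\Omega$. Lemma 1 and (A.4) now give, for all $\pi$,
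$$\|h_\pi-h_0\|\lesssim m^{-1/2},\qquad\big|d(\Pi_\pi,\delta_{h_0})-\|\Lambda(h_\pi-h_0)\|_2\big|\lesssim m^{-1}.\tag{A.12}$$
This proves the upper bounds.

Choose a grid of at most $L$ points $a_0\in\mathcal I$ that includes both endpoints and has logarithmic spacing at most $L^{-1/20}$. Outside the exceptional set of Lemma 5, we have $\mathcal S\subset[(1-w)a_0,a_0]$ for one of these points. Every $h_\pi$ then belongs to $\mathcal V(a_0)$.

For a grid point $a_0$, consider the set of $\theta$ for which $h_0$ is at distance less than $m^{-1/2-\epsilon/2}$ from $\mathcal V(a_0)$. Suppose that it contains $(\theta_0,\theta_1)$ and $(\theta_0,\theta_1')$, with approximants $g$ and $g'$. Then $(g-g')/2\in\mathcal V(a_0)$ approximates $(\theta_1-\theta_1')f_1/2$ to the same accuracy. Lemma 2 gives $|\theta_1-\theta_1'|\le2m^{-\epsilon'}$. By Fubini's theorem, the union of these sets over the grid meets $\Theta$ in measure $O(Lm^{-\epsilon'})$.

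Let $E_m$ consist of this part of $\Theta$ and the exceptional set of Lemma 5. For $\theta\notin E_m$ we have $\|h_\pi-h_0\|\ge m^{-1/2-\epsilon/2}$ for all $\pi$. Together with (A.12) and $K/n=1/m$, this proves the lower bounds. ∎

## B Proofs of Theorems 2 and 3

We first locate the median when the bandwidth is deterministic. The argument uses the curvature of the median objective, as in Minsker and Strawn (2024). When $a$ is fixed, constants may now depend on it.

**Lemma 6.** *Let $h_0$ be analytic, let $a$ be fixed or equal to $\log n$, let $M\in\{m,n\}$, and suppose that $Q_M(a)\lesssim1$. For every $\epsilon\in(0,1)$, with probability tending to one,*
$$\|p_{\bar\Pi}-p_{h_0}-\Lambda b\|_2\le m^\epsilon(n^{-1/2}+m^{-1}),\qquad d(\bar\Pi,\delta_{h_0})\ge m^{-1-\epsilon}.$$

*Proof.* Put $\eta=\epsilon/3$, and fix $l\ge2$ with $Km^{-\eta l}\to0$. Choose fixed functions $g_1,\dots,g_l\in\mathbb H_{\min(a,1)}$ that are orthonormal in $L^2(P)$. They satisfy $\|g_i\|_a\lesssim1$.

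On subset $k$, let $\zeta_k=(\langle\mathbf e,g_i\rangle_m)_{i\le l}$. The normal equations read $\langle\xi_k,g_i\rangle_m+M^{-1}\langle\xi_k,g_i\rangle_a=\zeta_{ki}$. Lemma 1 and (A.2) therefore give
$$|\langle\xi_k,g_i\rangle-\zeta_{ki}|\lesssim m^{-1}.\tag{B.1}$$
Given exposures that satisfy (A.2), $m^{1/2}\zeta_k$ is Gaussian with covariance $I_l+o(1)$. It falls in any prescribed ball of radius $2m^{-\eta}$ with probability $O(m^{-\eta l})$. Hence, with probability tending to one,
$$\min_k\|\xi_k\|\ge m^{-1/2-\eta},\qquad\min_k\|\xi_k+b\|\ge m^{-1/2-\eta}.\tag{B.2}$$
By Chebyshev's inequality, we also have $mK^{-1}\sum_k\zeta_k\zeta_k^\top\to I_l$ in probability.

Put $x_k=p_{\Pi_k}-p_{h_0}-\Lambda b$. Lemma 1 and (A.4) give $\|x_k-\Lambda\xi_k\|_2\lesssim m^{-1}$ and $r:=\max_k\|x_k\|_2\lesssim m^{-1/2}$. Write the geometric median $p_{\bar\Pi}-p_{h_0}-\Lambda b$ of the $x_k$ as $\tau v$, with $\|v\|_2=1$ and $0\le\tau\le r$. Define
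$$H(y)=K^{-1}\sum_k\|x_k-yv\|_2.$$

The unit vectors $\Lambda\xi_k/\|\Lambda\xi_k\|_2$ are independent and symmetric, so their average has norm $O_P(K^{-1/2})$. By (B.2), each differs from $x_k/\|x_k\|_2$ by $\lesssim m^{-1/2+\eta}$. Therefore, with probability tending to one and whatever the direction $v$,
$$|H'(0)|\lesssim K^{-1/2}+m^{-1/2+\eta}.$$

The map $\Lambda g\mapsto(\langle g,g_i\rangle)_{i\le l}$ extends to a linear map of norm at most $C$ on $L^2(dy\,dz)$. By (B.1), it sends $x_k$ to $\zeta_k$ with an error $\lesssim m^{-1}$. Since $l\ge2$, the average squared distance of the $x_k$ from any line through the origin is at least $c/m$. The convex function $H$ thus satisfies, in the distributional sense on $(0,\tau)$,
$$H''\ge\frac{K^{-1}\sum_k\operatorname{dist}(x_k,\mathbb Rv)^2}{(2r)^3}\gtrsim m^{1/2}.$$
As $\tau$ minimizes $H$, we get $\tau\lesssim m^{-1/2}|H'(0)|$. This proves the first claim.

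For the second claim, let $\chi(y,z)=\phi\{y-h_0(z)\}$. Direct integration gives
$$\iint(p_{h_0}-p_h)\chi\,dy\,dz=(4\pi)^{-1/2}\int\big[1-\exp\{-(h-h_0)^2/4\}\big]dP.$$
If $X$ is Gaussian with mean $\mu$ and variance at most one, then $E\exp(-X^2/4)\le\exp(-\mu^2/6)$. By Lemma 1 and (B.2), every $k$ therefore satisfies
$$\iint(p_{h_0}-p_{\Pi_k})\chi\,dy\,dz\ge c\|\hat h_{a,k}-h_0\|^2\ge cm^{-1-2\eta}.$$
This inequality passes to mixtures, and Cauchy–Schwarz completes the proof. ∎

The last lemma uses the classical relation between the order of an entire function and its polynomial approximation (Varga, 1968).

**Lemma 7.** *In the setting of Theorem 2, let $0<\beta\le1$. Then $\|b\|\le m^{-\beta+o(1)}$ as $m\to\infty$ if and only if $\varrho\le1/\beta$.*

*Proof.* Let $T$ be the integral operator of $G_a$ on $L^2(P)$. Then $b=-(I+mT)^{-1}h_0$ and $h_0+b=T(-mb)$. Define
$$\mathcal Ev(z)=\int_{\mathcal Z}\exp(2a^2z\cdot u)v(u)\,du.$$
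We have $\exp(a^2|z|^2)Tv'(z)=\mathcal Ev(z)$ for $v=v'G_ap_Z$, and $\|v\|\asymp\|v'\|$. On $\mathcal Z$, the Taylor polynomial of $\mathcal Ev$ of total degree $D$ has error at most
$$C^D\|v\|/D!.\tag{B.3}$$
By expansion in Legendre polynomials, the coefficients of a polynomial $p$ of degree at most $D$ are bounded by $C^D\|p\|$.

Suppose that $\|b\|\le m^{-\beta+o(1)}$. Take $m=D^D$ and $v'=-mb$. By (B.3), there are polynomials $p_D$ of degree at most $D$ with $\|F-p_D\|\le D^{-\{\beta-o(1)\}D}$. On $\mathbb C^q$, it follows that
$$|p_{D+1}(z)-p_D(z)|\le D^{-\{\beta-o(1)\}D}(1+|z|)^{D+1}.$$
Summing over $D$ shows that $F$ has order at most $1/\beta$.

Conversely, let $\varrho\le1/\beta$. By Cauchy's estimates, the Taylor coefficients of $F$ satisfy $|F_\alpha|\le|\alpha|^{-\{\beta-o(1)\}|\alpha|}$ as $|\alpha|\to\infty$. Choose $D$ with $D^D\le m<(D+1)^{D+1}$. Let $v$ be the polynomial of total degree at most $D$ with moments
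$$\int_{\mathcal Z}u^\alpha v(u)\,du=F_\alpha\,\alpha!/(2a^2)^{|\alpha|}\qquad(|\alpha|\le D).$$
These moments are at most $m^{1-\beta+o(1)}$ in absolute value, so expansion in Legendre polynomials gives $\|v\|\le m^{1-\beta+o(1)}$. The functions $F$ and $\mathcal Ev$ have the same Taylor polynomial of degree $D$. The coefficient bound and (B.3) then give $\|F-\mathcal Ev\|\le m^{-\beta+o(1)}$. Finally,
$$\|b\|\le\|h_0-Tv'\|+\|v'\|/m\le m^{-\beta+o(1)}.\qquad∎$$

*Proof of Theorem 2.* We have $Q_m(a)\le\|h_0\|_a^2$, so Lemma 6 applies. By (A.1), $\varrho\le2$. Put $\beta=s/(1-t)$, so that $n^{-s}\asymp m^{-\beta}$. Since $s\le1/2$, Lemma 6 shows that exponent $s$ is attained exactly when $\beta\le1$ and $\|b\|\le m^{-\beta+o(1)}$. By Lemma 7, this is equivalent to $\beta\le1/\max(1,\varrho)$. ∎

*Proof of Theorem 3.* By (A.3), $Q_M(\log n)\lesssim1$ for both values of $M$.

In part (a), Lemma 1 and (A.4) give (A.12), and every $h_\pi$ lies in $\mathcal V(\log n)$. Lemma 2 with $f=h_0$ and $x=1$ gives $\|h_\pi-h_0\|>m^{-1/2-\epsilon/2}$. Taking $\epsilon<1/2$ without loss of generality, we obtain (1).

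In part (b), Lemma 1 gives $\|b\|\lesssim n^{-1/2}$. Lemma 6 then shows that, for every $\epsilon>0$ and with probability tending to one,
$$n^{-\epsilon}K/n\le d(\bar\Pi,\delta_{h_0})\le n^\epsilon(n^{-1/2}+K/n).$$
Since $K/n\asymp n^{-(1-t)}$, the claim follows. ∎
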